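# A Finite Divide-and-Cut Algorithm for Linear Programs with Several Additional Multiplicative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a linear function over a polytope subject to $p$ constraints, each bounding the product of two affine functions that are nonnegative on the polytope. The divide-and-cut algorithm of Kuno, Konno and Irie terminates for a tolerance $\epsilon>0$, but is guaranteed only to converge for $\epsilon=0$. We give a division rule under which the method also terminates for $\epsilon=0$, with an exact global optimum or a proof of infeasibility. The number of iterations is bounded in terms of the numbers of variables and constraints alone, and no regularity assumption is needed. Besides linear programs, the rule solves convex problems of dimension at most $p$. For fixed $p$ and fixed ranges of the factors, the same algorithm takes $O(\epsilon^{-p/2})$ iterations when $\epsilon>0$, whereas we show that the worst case of the original algorithm is $\Theta(\epsilon^{-p})$.

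**Key words:** Global optimization, reverse convex program, linear multiplicative constraint, finite termination, branch-and-bound.

## 1. Introduction

Branch-and-bound and outer approximation solve many structured nonconvex problems to any prescribed accuracy. Much less often are they known to stop at an exact solution. The familiar finiteness results rely on an optimal solution lying at a vertex or on an edge of a polytope. This covers separable concave minimization [17] and linear programs with one reverse convex constraint [8, 11, 15].

With $p\ge2$ multiplicative constraints, the optimal solution may lie inside a face of dimension $p$ and have irrational coordinates. For this class, Kuno, Konno and Irie [10] proposed Algorithm DC, which approximates each hyperbola by chords and solves one linear program for each choice of chords. Their main theorem [10, Theorem 3.5] states that DC terminates if the tolerance $\epsilon$ is positive, and that its accumulation points are optimal if $\epsilon=0$. It gives no bound on the number of iterations.

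Two other approaches are available. The first is enumerative. Ueing [19] observed that a global solution of a reverse convex program can be found among the solutions of finitely many convex programs, obtained by reversing the objective and some of the constraints. Hillestad and Jacobsen [7] and Sen and Sherali [16] developed the underlying polyhedral theory; see Bunin [3] for a more recent enumeration method. Quantifier elimination [1] is also finite. The second approach fixes a mesh in advance, as in the approximation schemes for low rank problems [4, 14]. Interpolation on a mesh of width $\sqrt\epsilon$ has error $O(\epsilon)$ [12, 20], which for our problem leads to $O(\epsilon^{-p/2})$ linear programs. A mesh fixed in advance does not in general give an exact solution. To our knowledge, no branch-and-bound algorithm with linear relaxations has been proved finite at $\epsilon=0$ for $p\ge2$.

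The purpose of this article is to give such an algorithm. We assume, as in [10], that the linear constraints define a polytope on which the factors are nonnegative, and prove the following.

* The algorithm terminates for every $\epsilon\in[0,1]$, and the number of iterations is bounded independently of $\epsilon$ and of the numerical data. We need no constraint qualification, uniqueness or nondegeneracy (Theorem 3.3).
* The same algorithm meets the mesh bound for $\epsilon>0$. For $\epsilon=0$, it obeys a bound that counts only the faces containing nearly feasible points with objective value at most the optimum (Theorem 3.3). For fixed $p$ and rational data, this gives a bound on the bit complexity of exact solution (Corollary 3.4).
* For fixed $p$ and fixed ranges, the worst-case number of iterations of DC is $\Theta(\epsilon^{-p})$ (Theorem 4.1). Moreover, already for $p=2$, no division rule that uses only rational operations and square roots can always stop at $\epsilon=0$ (Proposition 4.2).

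The main step is to take Ueing's point, instead of the solution of the relaxation, as the place where a hyperbola is divided. The reflection argument behind that point is classical [7, 19]. We apply it to the relaxation, and show that one such division permanently excludes one face together with one set of active constraints. The resulting count resembles the finiteness proof of Duran and Grossmann [5] for convex mixed-integer programs. Dividing at a candidate solution to obtain finiteness appears in [17], for linear constraints.

Section 2 introduces the master problem and its relaxations. Section 3 gives the algorithm, its analysis and an example. Section 4 treats Algorithm DC. Section 5 extends the finiteness result to concave constraints and states its limitations.

## 2. Master Problem in the $(2p+1)$-Dimensional Space

Let $X=\{x\in\mathbb R^n\mid Ax\ge b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$, and consider

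$$[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}&c^{\mathrm T}x\\ \text{subject to}&x\in X\\ &(d_{1j}^{\mathrm T}x+\delta_{1j})(d_{2j}^{\mathrm T}x+\delta_{2j})\le1,\quad j=1,\dots,p.\end{array}\right.$$

We assume throughout that $X$ is nonempty and bounded and that every factor $d_{ij}^{\mathrm T}x+\delta_{ij}$ is nonnegative on $X$. Let $\ell_{ij}$ and $u_{ij}$ be the minimum and maximum of this factor on $X$. After deleting redundant constraints, we may suppose $u_{1j}u_{2j}>1$. Put

$$\alpha_j=1/u_{2j},\qquad \beta_j=u_{1j},\qquad \Lambda_j=\lceil\log_2\beta_j\rceil-\lfloor\log_2\alpha_j\rfloor,\qquad \Lambda=\sum_{j=1}^p\Lambda_j .$$

Then $0<\alpha_j<\beta_j$ and $\Lambda_j\ge1$.

Let $f^*$ be the optimal value, with $f^*=+\infty$ if [P] is infeasible. An *$\epsilon$-solution* is a point $x\in X$ with $c^{\mathrm T}x\le f^*$ at which all $p$ products are at most $1+\epsilon$. This is the guarantee of [10, (3.21), (3.22)]. A $0$-solution is a globally optimal solution.

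Define an affine map $y=\pi(x)\in\mathbb R^{2p+1}$ by $y_0=c^{\mathrm T}x$ and $y_{ij}=d_{ij}^{\mathrm T}x+\delta_{ij}$, and write $y_j=(y_{1j},y_{2j})$ for $j\ge 1$. The polytope $Y=\pi(X)$ lies in the box

$$B=\Big[\min_X c^{\mathrm T}x,\ \max_X c^{\mathrm T}x\Big]\times\prod_{j=1}^p\big([0,\beta_j]\times[0,1/\alpha_j]\big).$$

We order $\mathbb R^{2p+1}$ lexicographically by $\prec$, with $y_0$ first. Every nonempty compact set has a unique least and a unique greatest point in this order. To solve [P], it suffices to solve the *master problem*

$$[\mathrm{MP}]\quad \operatorname{lexmin}\{y\in Y\mid y_{1j}y_{2j}\le1,\ j=1,\dots,p\}.$$

Let $N$ be the number of nonempty faces of $Y$ of dimension at most $p$. The preimage in $X$ of a face of $Y$ is a face of $X$, so

$$N\le2^{m+n}.\tag{2.1}$$

For $\gamma>0$, let $N(\gamma)$ count those of these faces that contain a point $y$ with $y_0\le f^*$ and $\max_j y_{1j}y_{2j}\le1+\gamma$. By compactness, for small $\gamma$ these are just the faces, among the $N$, that contain the image of an optimal solution.

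We now fix $j$ and drop it from $\alpha_j$ and $\beta_j$. A *breakpoint set* $T$ is either the interval $[\alpha,\beta]$ or a finite subset of it containing $\alpha$ and $\beta$. A *gap* of $T$ is a component $(a,b)$ of $[\alpha,\beta]\setminus T$. Define

$$\phi_T(s)=\begin{cases}(2\alpha-s)/\alpha^2&\text{if }0\le s<\alpha\\ 1/s&\text{if }s\in T\\ (a+b-s)/(ab)&\text{if $s$ lies in a gap }(a,b),\end{cases}$$

and

$$g_j^T(y)=y_{2j}-\phi_T(y_{1j}),\qquad y\in B.$$

Thus $\phi_T$ interpolates $1/s$ on $T$ and follows the tangent to the left of $\alpha$. It is continuous, convex and decreasing, so $g_j^T$ is continuous and concave. By convexity,

$$g_j^T\le g_j^{T'}\quad\text{if }T\subseteq T'.\tag{2.2}$$

If $y\in B$ and $y_{1j}<\alpha$, then $g_j^T(y)<0$ and $y_{1j}y_{2j}<1$. Hence, for $T=[\alpha,\beta]$, the functions $g_j^T(y)$ and $y_{1j}y_{2j}-1$ have the same sign throughout $B$.

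For $a<b$, let

$$R(a,b)=\{(s,t)\mid s\le b,\ t\le1/a,\ s+abt\le a+b\}.$$

This is the set of points dominated by the chord joining $(a,1/a)$ and $(b,1/b)$.

**Lemma 2.1.** *Let $T$ be a finite breakpoint set, let $a<b$ belong to $T$, and let $y\in B$.*

(a) *If $g_j^T(y)\le0$, then $y_j\in R(\alpha,\beta)$.*

(b) *If $g_j^T(y)\le0$, $y_j\in R(a,b)$ and $v\in T\cap(a,b)$, then $y_j\in R(a,v)\cup R(v,b)$.*

(c) *If $g_j^T(y)>0$ and $y_j\in R(a,b)$, then $T\cap(a,b)\ne\emptyset$.*

*Proof:* Write $y_j=(s,t)$. If $a'<b'$ belong to $T$, $s\in[a',b']$ and $t\le\phi_T(s)$, then convexity gives $t\le(a'+b'-s)/(a'b')\le1/a'$. Hence $y_j\in R(a',b')$. Also, $y_j\in R(a',b')$ whenever $s\le a'$ and $t\le1/a'$. These two facts prove (a) and (b).

For (c), suppose that $(a,b)$ is a gap. If $s\in[a,b]$, then $t\le(a+b-s)/(ab)=\phi_T(s)$. If $s<a$, then $t\le1/a=\phi_T(a)\le\phi_T(s)$. Both contradict $g_j^T(y)>0$. □

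We also use the nested grids

$$G_h=\{2^e(1+i2^{-h})\mid e,i\in\mathbb Z,\ 0\le i<2^h\},\qquad h=0,1,\dots.$$

The *level* of a grid point is the least $h$ for which it belongs to $G_h$. Consecutive points of $G_h$ have ratio at most $1+2^{-h}$, and $G_h$ divides $[\alpha_j,\beta_j]$ into at most $2^h\Lambda_j$ intervals. For $\gamma\in(0,1]$, let $h(\gamma)$ be the least integer $h\ge0$ with $4^{-h-1}\le\gamma$. Then

$$2^{h(\gamma)}\le1/\sqrt\gamma.\tag{2.3}$$

**Lemma 2.2.** *Let $y\in B$ satisfy $g_j^T(y)\le0$ and $y_{1j}y_{2j}>1$. Then $y_{1j}$ lies in a gap of $T$. If $y_{1j}y_{2j}>1+\gamma$ with $\gamma\in(0,1]$, this gap contains a point of $G_{h(\gamma)}$.*

*Proof:* If $y_{1j}<\alpha$ or $y_{1j}\in T$, the product is at most $1$. So $y_{1j}$ lies in a gap $(a,b)$, and

$$y_{1j}y_{2j}\le\max_s\frac{s(a+b-s)}{ab}=1+\frac{(b-a)^2}{4ab}.\tag{2.4}$$

If $(a,b)$ misses $G_h$, then $b/a\le1+2^{-h}$, and the right-hand side is at most $1+4^{-h-1}$. □

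## 3. Finite Divide-and-Cut Algorithm for the Master Problem

Fix $\epsilon\in[0,1]$. The admissible breakpoints for the $j$th constraint are

$$\Theta_j=\begin{cases}[\alpha_j,\beta_j]&\text{if }\epsilon=0\\ \{\alpha_j,\beta_j\}\cup\big(G_{h(\epsilon)}\cap[\alpha_j,\beta_j]\big)&\text{if }\epsilon>0.\end{cases}$$

These sets are never listed explicitly. Write $g_j=g_j^{\Theta_j}$. By Lemma 2.2,

$$y\in B,\quad g_j(y)\le0\quad\Longrightarrow\quad y_{1j}y_{2j}\le1+\epsilon.\tag{3.1}$$

The algorithm keeps finite breakpoint sets $T_j\subseteq\Theta_j$, shared by all subproblems. They define the set

$$S=\{y\in Y\mid g_j^{T_j}(y)\le0,\ j=1,\dots,p\}.$$

By (2.2), $S$ contains the feasible set of [MP] and shrinks as the $T_j$ grow.

### 3.1. Choice of the Breakpoints

For a face $F$ of $Y$ and a set $J\subseteq\{1,\dots,p\}$, let

$$z(F,J)=\operatorname{lexmax}\{w\in B\cap\operatorname{aff}F\mid g_j(w)\ge0,\ j\in J\},\tag{3.2}$$

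whenever the set is nonempty. Both the objective and the constraints are reversed in (3.2), so it is a convex problem. Its solution does not depend on the sets $T_j$.

The next lemma shows what is gained by making the relaxation exact at this point. We state it in a form that will also serve in Section 5.

**Lemma 3.1.** *Let $Y$ be a polytope contained in a compact convex set $B$, and let $\underline g_j\le g_j$, $j=1,\dots,p$, be continuous concave functions on $B$. Suppose that*

$$y=\operatorname{lexmin}\{w\in Y\mid\underline g_j(w)\le0,\ j=1,\dots,p\}$$

*exists. Let $F$ be the smallest face of $Y$ containing $y$, and let $J=\{j\mid\underline g_j(y)=0\}$. Then:*

(a) *$\dim F\le|J|$, and the point $z=z(F,J)$ of (3.2) exists.*

(b) *If $\underline g_j(z)=g_j(z)$ for all $j$, then $y=z$, and $g_j(y)\le0$ for all $j$.*

*Proof:* The point $y$ lies in the relative interior of $F$. By continuity, the constraints with $j\notin J$ hold near $y$.

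(a) For each $j\in J$, take a supergradient at $y$ of the restriction of $\underline g_j$ to $F$. If $\dim F>|J|$, some direction $e\ne0$ parallel to $F$ is orthogonal to all of them. For small $t>0$, both points $y\pm te$ then lie in $F$ and satisfy all the constraints $\underline g_j\le0$. One of them precedes $y$, a contradiction.

For $j\in J$ we have $g_j(y)\ge\underline g_j(y)=0$. So the compact feasible set of (3.2) contains $y$. Hence $z$ exists and $z\succeq y$.

(b) Suppose $z\succ y$, and put $y^t=y-t(z-y)$. For small $t>0$, the point $y^t$ lies in $F$, precedes $y$, and satisfies the constraints with $j\notin J$. Since $y=(y^t+tz)/(1+t)$, concavity gives, for $j\in J$,

$$\underline g_j(y^t)\le(1+t)\underline g_j(y)-t\,\underline g_j(z)=-t\,g_j(z)\le0 .$$

This contradicts the choice of $y$. Hence $y=z$, and $g_j(y)=\underline g_j(y)\le0$ for every $j$. □

### 3.2. Algorithm

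A *cell* is a box $\Psi=\prod_j[a_j,b_j]$ with $a_j<b_j$. Its relaxation is

$$y(\Psi)=\operatorname{lexmin}Y(\Psi),\qquad Y(\Psi)=\{y\in Y\mid y_j\in R(a_j,b_j),\ j=1,\dots,p\}.$$

This is the linear program of [10, (3.12)], with ties broken lexicographically. It is solved in the variables $x$, so no description of $Y$ is needed.

**Algorithm FDC**

*Step 0.* Let $T_j=\{\alpha_j,\beta_j\}$ for each $j$, $\Psi_0=\prod_j[\alpha_j,\beta_j]$ and $k=0$. Let $\mathcal P=\{\Psi_0\}$ if $Y(\Psi_0)\ne\emptyset$, and $\mathcal P=\emptyset$ otherwise.

*Step 1.* If $\mathcal P=\emptyset$, stop: [P] is infeasible. Otherwise, select $\Psi=\prod_j[a_j,b_j]\in\mathcal P$ for which $y=y(\Psi)$ is lexicographically least. If $\max_jy_{1j}y_{2j}\le1+\epsilon$, stop and return $x\in X$ with $\pi(x)=y$.

*Step 2 (division).* If $y\in S$, go to Step 3. Otherwise, choose $r$ with $g_r^{T_r}(y)>0$ and any $v\in T_r\cap(a_r,b_r)$. Divide $\Psi$ into two cells by replacing $[a_r,b_r]$ with $[a_r,v]$ and with $[v,b_r]$. Remove $\Psi$ from $\mathcal P$, insert each new cell whose relaxation is feasible, and go to Step 1.

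*Step 3 (cut).* Let $k=k+1$. Let $F$ be the smallest face of $Y$ containing $y$, let $J=\{j\mid g_j^{T_j}(y)=0\}$, and compute $z=z(F,J)$. Then do the following.

(i) Choose $r$ maximizing $y_{1r}y_{2r}$, and take the gap of $T_r$ containing $y_{1r}$. If this gap meets $G_k$, add to $T_r$ a grid point of least level in the gap.

(ii) For every $j$ with $z_{1j}\ge\alpha_j$, add to $T_j$ the largest point of $\Theta_j$ not exceeding $z_{1j}$ and the smallest point of $\Theta_j$ not below $z_{1j}$.

Go to Step 1. □

When $\epsilon=0$, part (ii) simply adds $z_{1j}$. Part (ii) makes the algorithm finite. Part (i) makes the bound depend on $N(\gamma)$ in place of $N$.

**Lemma 3.2.** *Every step is well defined. At each execution of Step 1, we have $T_j\subseteq\Theta_j$, the endpoints of all cells belong to the corresponding $T_j$, and*

$$S\subseteq\bigcup_{\Psi\in\mathcal P}Y(\Psi).\tag{3.3}$$

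*Every selected point satisfies $y_0\le f^*$. In Step 3, $y=\operatorname{lexmin}S$.*

*Proof:* We argue by induction. Initially (3.3) holds by Lemma 2.1(a).

By (3.3), the selected $y$ precedes or equals every point of $S$. Hence $y_0\le f^*$, and $y=\operatorname{lexmin}S$ whenever $y\in S$.

In Step 2, the point $v$ exists by Lemma 2.1(c), and (3.3) is preserved by Lemma 2.1(b).

In Step 3, the point $z$ exists by Lemma 3.1(a), applied with $\underline g_j=g_j^{T_j}$. The gap in (i) exists by Lemma 2.2. If $\epsilon>0$, that gap meets $G_{h(\epsilon)}$, so a point of least level in it belongs to $\Theta_r$. Finally, enlarging the $T_j$ shrinks $S$ and therefore preserves (3.3). □

An *iteration* is one execution of Step 1. Let $K$ be the number of cuts and $C-1$ the number of divisions. A terminating run has $K+C$ iterations, and solves $2C-1$ relaxations and $K$ problems (3.2).

**Theorem 3.3.** *For every $\epsilon\in[0,1]$, Algorithm FDC terminates, and either returns an $\epsilon$-solution or correctly declares [P] infeasible. In particular, for $\epsilon=0$ it returns a globally optimal solution whenever [P] is feasible. The following bounds hold simultaneously.*

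(a) *Independently of $\epsilon$ and of the numerical data,*

$$K\le2^pN\le2^{m+n+p},\qquad C\le(3K+1)^p.$$

(b) *For every $\gamma\in(0,1]$,*

$$K\le\frac{2\Lambda}{\sqrt\gamma}+2^pN(\gamma).$$

(c) *If $\epsilon>0$, then*

$$K\le\frac{2\Lambda}{\sqrt\epsilon},\qquad C\le\Lambda_1\cdots\Lambda_p\,\epsilon^{-p/2}.$$

*Proof:* Both answers in Step 1 are correct by Lemma 3.2.

(a) We claim that no pair $(F,J)$ occurs in two cuts. After a cut with this pair, part (ii) ensures that

$$g_j^{T_j}(z)=g_j(z)\quad\text{for all }j,\qquad z=z(F,J).\tag{3.4}$$

Indeed, if $z_{1j}<\alpha_j$, the value $\phi_T(z_{1j})$ does not depend on $T$. Otherwise, either $z_{1j}\in T_j$, or $z_{1j}$ lies in an interval that is a gap of both $T_j$ and $\Theta_j$. By (2.2), equation (3.4) remains true as the $T_j$ grow.

Suppose that $(F,J)$ occurs in a later cut, at the point $y$. Then Lemmas 3.2 and 3.1(b) give $g_j(y)\le0$ for all $j$. By (3.1), the algorithm would have stopped in Step 1 instead of making that cut. This proves the claim. Since $\dim F\le p$ by Lemma 3.1(a), we obtain $K\le2^pN$, and (2.1) applies.

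Each cut adds at most three points to each $T_j$. So the final sets satisfy $|T_j|-1\le3K+1$. At any time, the undivided cells, including those discarded as infeasible, tile $\Psi_0$. Their number is one more than the number of divisions, and their endpoints belong to the final sets $T_j$. Therefore

$$C\le\prod_{j=1}^p(|T_j|-1)\le(3K+1)^p.\tag{3.5}$$

Every iteration that does not stop is a cut or a division, so the algorithm terminates.

(b) Put $h=h(\gamma)$. Call a cut *near* if $\max_jy_{1j}y_{2j}\le1+\gamma$, and *far* otherwise. The face of a near cut is counted in $N(\gamma)$, because $y_0\le f^*$. By the claim, there are at most $2^pN(\gamma)$ near cuts.

Consider a far cut with $k\ge h$. By Lemma 2.2, the gap in (i) meets $G_h\subseteq G_k$. So a new point of $G_h\cap(\alpha_r,\beta_r)$ enters $T_r$. This can happen at most $2^h\Lambda$ times. There are also at most $h\le2^h\Lambda$ cuts with $k<h$. By (2.3), the number of far cuts is at most $2\Lambda/\sqrt\gamma$.

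(c) With $\gamma=\epsilon$, every cut is far, which gives the bound on $K$. Since $T_j\subseteq\Theta_j$, we have $|T_j|-1\le2^{h(\epsilon)}\Lambda_j\le\Lambda_j/\sqrt\epsilon$. Now use (3.5). □

Problem (3.2) depends only on the input and on $(F,J)$. As a result, algebraic degrees do not accumulate during a run.

**Corollary 3.4.** *Suppose that $\epsilon$ is rational and that the data of [P] are rational, of encoding length $L$.*

(a) *For $\epsilon>0$, FDC runs on a Turing machine in time polynomial in $L$, the length of $\epsilon$, and $K+C$. Here $p$ may be part of the input.*

(b) *For fixed $p$ and $\epsilon=0$, FDC solves [P] exactly in time polynomial in $L$ and*

$$\inf_{0<\gamma\le1}\big(\gamma^{-1/2}+N(\gamma)\big).$$

*Proof:* The numbers $\alpha_j,\beta_j$ have length polynomial in $L$, so $\Lambda$ is polynomially bounded. A lexicographic optimum is obtained by $2p+1$ successive optimizations.

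We first show how to find $\operatorname{aff}F$. Let $F'=X\cap\pi^{-1}(F)$. The map $\pi$ sends the relative interior of $F'$ onto that of $F$. Hence $F'$ is the smallest face of $X$ containing the fibre $X\cap\pi^{-1}(y)$. With $m+n$ linear programs, we find the inequalities of $X$ that are tight on the whole fibre. They determine $\operatorname{aff}F'$. Gaussian elimination then gives a rational description of $\operatorname{aff}F=\pi(\operatorname{aff}F')$, of length polynomial in $L$.

(a) Every point of $\Theta_j$ has polynomial length, and the neighbors of a rational number in $\Theta_j$ are found by rounding. So all the explicit linear programs have polynomial length. The feasible set of (3.2) is a polytope whose defining inequalities each have polynomial length. It can be separated in polynomial time by checking, for each $j\in J$, the piece of $\phi_{\Theta_j}$ above $w_{1j}$. Linear optimization over such a polytope takes polynomial time [6, Theorem 6.4.9]. The successive optimal values are coordinates of one of its vertices, so they too have polynomial length.

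(b) In (3.2), the constraint $g_j(w)\ge0$ now reads $w_{1j}w_{2j}\ge1$. Thus $z(F,J)$ is defined by a first-order formula with $O(p)$ variables and $O(p)$ polynomials of degree at most two. For a fixed number of variables, quantifier elimination takes polynomial time, and the output degrees are bounded in terms of the input degrees and the number of variables [1]. Hence the coordinates of $z(F,J)$ are computable algebraic numbers whose degree is bounded in terms of $p$ and whose length is polynomial in $L$. Every other breakpoint is rational, of length polynomial in $L$ and $K$.

Each linear program or comparison in the algorithm involves only $O(p)$ breakpoints. It therefore takes place in a number field of bounded degree. Arithmetic, comparison and linear programming over real algebraic numbers take time polynomial in the encoding length and the degree of a field containing the data [2]. So the total time is polynomial in $L$ and $K+C$. Now apply Theorem 3.3(a) and (b). □

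### 3.3. Numerical Example

Let $\epsilon=0$, and consider

$$\left|\begin{array}{ll}\text{minimize}&-x_3\\ \text{subject to}&x_3\le x_1+x_2,\quad 0\le x_1,x_2,x_3\le1\\ &(x_3+1)x_1\le1,\quad(x_3+2)x_2\le1.\end{array}\right.\tag{3.6}$$

Here $\Psi_0=[1,2]\times[1,3]$. The first relaxation has the solution $x=(6/11,4/11,10/11)^{\mathrm T}$, with products $126/121$ and $128/121$. Its image lies on both chords, so we make a cut with $J=\{1,2\}$. The face $F$ is the image of the facet $x_3=x_1+x_2$.

Problem (3.2) minimizes $x_3$ subject to

$$x_3=x_1+x_2,\qquad x_1\ge\frac1{x_3+1},\qquad x_2\ge\frac1{x_3+2}$$

and the bounds. Its solution has $x_3=\tau\approx0.8794$, where $\tau$ is the positive root of

$$\tau^3+3\tau^2-3=0.\tag{3.7}$$

After the cut, $T_1=\{1,1+\tau,2\}$ and $T_2=\{1,2,2+\tau,3\}$.

Every point of $S$ now satisfies $x_3\le\phi_{T_1}(x_3+1)+\phi_{T_2}(x_3+2)$. The right-hand side is decreasing and equals $\tau$ at $x_3=\tau$. Hence $z(F,J)$ is the least point of $S$, and it is feasible. No second cut is made. By (3.5), the algorithm stops after at most five divisions, with the exact value $f^*=-\tau$.

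## 4. Comparison with Algorithm DC

Write $\sigma(t)=(t,1/t)$. In our notation, Algorithm DC of [10] starts from the cell with sides

$$\big[\max\{\ell_{1j},1/u_{2j}\},\ \min\{u_{1j},1/\ell_{2j}\}\big]\subseteq[\alpha_j,\beta_j],$$

where $1/0=+\infty$. For a cell $\prod_j[a_j,b_j]$, it minimizes $c^{\mathrm T}x$ subject to

$$x\in X,\qquad \pi(x)_j\le\xi_j,\qquad \xi_j\in\operatorname{conv}\{0,\sigma(a_j),\sigma(b_j)\},\quad j=1,\dots,p.\tag{4.1}$$

Each iteration selects a cell of least value and stops if $\max_j\xi_{1j}\xi_{2j}\le1+\epsilon$. Otherwise, it takes an index $r$ attaining this maximum and divides $[a_r,b_r]$ at $v=\sqrt{\xi_{1r}/\xi_{2r}}$.

**Theorem 4.1.** *Let $\epsilon>0$. Under the assumptions of [10], Algorithm DC takes at most*

$$\prod_{j=1}^p\max\Big\{1,\ \frac{2\ln(\beta_j/\alpha_j)}{\ln(1+\epsilon)}\Big\}\tag{4.2}$$

*iterations. Conversely, let $\epsilon\le1/(28p)$. There is a feasible instance with real data, $O(p/\epsilon)$ variables and $[\alpha_j,\beta_j]=[1/2,2]$ on which DC takes at least $(8\epsilon)^{-p}$ iterations, however ties are broken.*

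On that instance, Theorem 3.3(c) bounds the number of iterations of FDC by $(2/\sqrt\epsilon)^p+4p/\sqrt\epsilon$.

*Proof:* At a division, $\xi_r=\rho\,\sigma(v)$ for some $\rho>\sqrt{1+\epsilon}$, and $\xi_r\le(b_r,1/a_r)$. Hence $b_r/v\ge\rho$ and $v/a_r\ge\rho$. Every side of every cell is therefore either an initial side or has logarithmic length greater than $\frac12\ln(1+\epsilon)$. Comparing volumes in logarithmic coordinates, we see that (4.2) bounds the number of undivided cells. That number equals the number of iterations.

For the lower bound, we build one block with a single multiplicative constraint and take $p$ independent copies.

*The block.* Put $\rho=1/(1-\epsilon)$ and $t_0=1/2$. Given $t_i\le1$, choose $t_{i+1}\in(t_i,t_i+4\epsilon]$ such that

$$\frac{(t_{i+1}-t_i)(2-t_{i+1})}{t_{i+1}}=\epsilon(t_i+2).\tag{4.3}$$

Such a point exists by continuity. Indeed, the left-hand side vanishes at $t_i$, and is at least $3\epsilon$ at $t_i+4\epsilon\le8/7$. Equation (4.3) also gives $t_{i+1}-t_i\ge5\epsilon/6$. Let $M$ be the first index with $t_M>1$. Then $M>1/(8\epsilon)$, $M=O(1/\epsilon)$ and $t_M\le8/7$.

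For $0\le i<M$, define

$$q_i=\rho\,\sigma(t_{i+1}),\qquad \chi_i(\eta)=\eta_1+2t_i\eta_2-(t_i+2).$$

The line $\chi_i=0$ passes through $\sigma(t_i)$ and $\sigma(2)$, and

$$\chi_i(\rho\,\sigma(t))=\rho\Big(\epsilon(t_i+2)-\frac{(t-t_i)(2-t)}{t}\Big).$$

Thus $\chi_i(q_i)=0$, and $\chi_i(q_l)>0$ for $l<i$. Since $t_i<t_{i+1}<2$, the point $q_i$ lies on the chord from $\sigma(t_i)$ to $\sigma(2)$. In particular, $q_i\le(2,2)$.

We choose costs $\kappa_i\ge0$ and multipliers $\lambda_i>0$ such that

$$\kappa_l+\lambda_i\chi_i(q_l)>\kappa_i\quad\text{for all }l\ne i.\tag{4.4}$$

Start with $\kappa_0=0$ and $\lambda_0=1$. For $i=1,\dots,M-1$, first take $\kappa_i$ so large that $\kappa_i+\lambda_l\chi_l(q_i)>\kappa_l$ for all $l<i$. Then take $\lambda_i$ so large that (4.4) holds for all $l<i$, which is possible because $\chi_i(q_l)>0$. Let $\bar\kappa=\max_{i<M}\kappa_i$.

Add two points $q_M=(0,0)$ and $q_{M+1}=(2,2)$, each of cost $\kappa_M=\kappa_{M+1}=W$. Take $W$ so large that (4.4) also holds for $l=M,M+1$ and every $i<M$, and that

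$$\epsilon W(1-8p\epsilon)>p\bar\kappa.\tag{4.5}$$

The block has weights $x_0,\dots,x_{M+1}\ge0$ summing to one, cost $\sum_l\kappa_lx_l$, and pair of factors $\eta=\sum_lx_lq_l$. Eliminating $x_0$ gives a full-dimensional simplex and a linear cost. Both factors range over $[0,2]$. So the product of $p$ blocks, with their costs added, satisfies the assumptions of [10], and its initial cell is $[1/2,2]^p$.

*The relaxations.* Problem (4.1) separates into $p$ problems, one for each side of the cell. Each is feasible, because of $q_M$. Let $\omega(I)$ be its value for a side $I$. We consider three types of sides.

1. A *long* side is $[t_i,2]$ with $i<M$. Every feasible solution has $\chi_i(\eta)\le\chi_i(\xi)\le0$. Its cost is therefore at least $\sum_lx_l(\kappa_l+\lambda_i\chi_i(q_l))$. By (4.4), the unique optimal solution has $x_i=1$ and $\xi=q_i$. Hence $\omega\le\bar\kappa$, and $\xi_1\xi_2=\rho^2>1+\epsilon$. If this side is divided, it is divided at $t_{i+1}$.

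2. A *short* side is $[t_i,t_{i+1}]$ with $i<M$. As in (2.4), every feasible $\xi$ has $\xi_1\xi_2\le1+16\epsilon^2\le1+\epsilon$. So this side is never divided. The weights $x_i=1-\epsilon$ and $x_M=\epsilon$ give $\eta=\sigma(t_{i+1})$, whence $\omega\le\bar\kappa+\epsilon W$. On the other hand, the concave function $\sqrt{\eta_1\eta_2}$ is at least $\rho$ at every $q_l$ with $l\ne M$. Thus $(1-x_M)\rho\le1+8\epsilon^2$, which gives $\omega\ge\epsilon W(1-8\epsilon)$.

3. A *final* side is a subinterval of $[t_M,2]$. Here $\eta_2\le1/t_M$, while every $q_l$ with $l\ne M$ has second coordinate at least $\rho/t_M$. Thus $x_M\ge\epsilon$, and $\omega\ge\epsilon W$.

By induction, every side generated by DC has one of these types.

*The count.* The cell selected in the last iteration has no long side. Its value is therefore at least $p\epsilon W(1-8\epsilon)$. A cell with only long and short sides, at least one of them long, has value at most $p\bar\kappa+(p-1)\epsilon W$. This is smaller, by (4.5). Since DC selects a cell of least value, no such cell remains undivided at termination.

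Now take any product of $p$ short sides, and an undivided cell containing its center. This cell has no final side. It therefore has no long side either, and so it equals the given product. There are thus at least $M^p\ge(8\epsilon)^{-p}$ undivided cells. □

We next show that exact termination needs more than linear programs and square roots. Call a real number *constructible* if it can be obtained from the rationals by rational operations and square roots.

**Proposition 4.2.** *For problem (3.6), no cell with constructible endpoints has a relaxation (4.1) of value $f^*$. Consequently, DC with $\epsilon=0$ never terminates on (3.6) if its linear programs return basic solutions. The same holds for any other division rule that generates only constructible points.*

*Proof:* A linear program with constructible data has constructible basic solutions and, if its optimal value is finite, a constructible optimal value. The degree of a constructible number over $\mathbb Q$ is a power of two. But (3.7) is irreducible by Eisenstein's criterion, so $f^*=-\tau$ has degree three.

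By induction, all division points of DC are constructible. If DC stopped with $\epsilon=0$, the selected relaxation would have value $f^*$, which is impossible. □

## 5. Concluding Remark

The sign assumption can be removed by the decomposition in [10, Section 5]. It produces at most $4^p$ problems of the form [P], and FDC solves each of them exactly.

Moreover, finiteness does not depend on the hyperbola. Let $Y$ be any nonempty polytope, and let $g_1,\dots,g_p$ be continuous concave functions on $Y$. Consider minimizing the first coordinate over $Y$ subject to $g_j\le0$ for all $j$. This includes upper bounds on products of any number of nonnegative affine functions, since their geometric mean is concave. For a finite set $T\subseteq Y$ containing the vertices of $Y$, let

$$\underline g_j^T(w)=\max\Big\{\sum_{t\in T}\mu_tg_j(t)\ \Big|\ \sum_{t\in T}\mu_tt=w,\ \sum_{t\in T}\mu_t=1,\ \mu\ge0\Big\}.$$

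Successive inner approximation of this kind has been used for concave objectives, with the relaxed solution as the new sample point; see Sinha et al. [18]. We use the point (3.2) instead.

Start with $T$ equal to the vertex set, and compute

$$y=\operatorname{lexmin}\{w\in Y\mid\underline g_j^T(w)\le0,\ j=1,\dots,p\}.$$

Stop if this set is empty or if $g_j(y)\le0$ for all $j$. Otherwise, determine $(F,J)$ as in Lemma 3.1, add $z(F,J)$ with $B=Y$ to $T$, and repeat.

**Theorem 5.1.** *Suppose that the subproblems are solved exactly. This procedure finds a globally optimal solution or proves infeasibility after at most $2^pN$ additions, where $N$ is the number of nonempty faces of $Y$ of dimension at most $p$. Each relaxation reduces to finitely many linear programs.*

*Proof:* The function $\underline g_j^T$ is concave and polyhedral, is at most $g_j$, and equals $g_j$ on $T$. It is a minimum of finitely many affine functions, so each relaxed feasible set is a finite union of polytopes. This set contains the true feasible set, so both answers are correct. By Lemma 3.1, every face that occurs has dimension at most $p$, and the procedure stops if a pair $(F,J)$ occurs a second time. □

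The results have three limitations. First, exact solution is NP-hard already for $p=1$ [13], so a polynomial bound on the running time for all instances cannot be expected. Second, the number of cuts is linear in $N$, but our bound on the number of relaxations is its $p$th power. When $N(\gamma)$ is comparable to $N$, this does not improve on the worst case of complete enumeration, and we do not know whether the exponent can be reduced. Third, we have made no computational experiments; the comparison with DC is a comparison of proved bounds.

## References

[1] Basu, S., R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry* (Second Edition, Springer, Berlin, 2006).

[2] Beling, P.A., "Exact algorithms for linear programming over algebraic extensions," *Algorithmica* **31** (2001) 459–478.

[3] Bunin, G.A., "Extended reverse-convex programming: an approximate enumeration approach to global optimization," arXiv:1308.2828 (2013).

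[4] Depetrini, D. and M. Locatelli, "Approximation of linear fractional-multiplicative problems," *Mathematical Programming* **128** (2011) 437–443.

[5] Duran, M.A. and I.E. Grossmann, "An outer-approximation algorithm for a class of mixed-integer nonlinear programs," *Mathematical Programming* **36** (1986) 307–339.

[6] Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[7] Hillestad, R.J. and S.E. Jacobsen, "Reverse convex programming," *Applied Mathematics and Optimization* **6** (1980) 63–78.

[8] Hillestad, R.J. and S.E. Jacobsen, "Linear programs with an additional reverse convex constraint," *Applied Mathematics and Optimization* **6** (1980) 257–269.

[9] Horst, R. and H. Tuy, *Global Optimization: Deterministic Approaches* (Second Edition, Springer, Berlin, 1993). General background.

[10] Kuno, T., H. Konno and A. Irie, "A deterministic approach to linear programs with several additional multiplicative constraints," Technical Report ISE-TR-97-144, Institute of Information Sciences and Electronics, University of Tsukuba (Ibaraki, 1997).

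[11] Kuno, T. and Y. Shiguro, "A polynomial-space finite algorithm for solving a class of reverse convex programs," Technical Report CS-TR-07-8, University of Tsukuba (Ibaraki, 2007).

[12] Magnanti, T.L. and D. Stratila, "Separable concave optimization approximately equals piecewise-linear optimization," arXiv:1201.3148 (2012).

[13] Matsui, T., "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization* **9** (1996) 113–119.

[14] Mittal, S. and A.S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming* **141** (2013) 103–120.

[15] Pferschy, U. and H. Tuy, "Linear programs with an additional rank two reverse convex constraint," *Journal of Global Optimization* **4** (1994) 441–454.

[16] Sen, S. and H.D. Sherali, "Nondifferentiable reverse convex programs and facetial convexity cuts via a disjunctive characterization," *Mathematical Programming* **37** (1987) 169–183.

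[17] Shectman, J.P. and N.V. Sahinidis, "A finite algorithm for global minimization of separable concave programs," *Journal of Global Optimization* **12** (1998) 1–36.

[18] Sinha, A., A. Das, G. Anand and S. Jayaswal, "A general purpose exact solution method for mixed integer concave minimization problems," arXiv:2208.09253 (2022).

[19] Ueing, U., "A combinatorial method to compute a global solution of certain non-convex optimization problems," in: F.A. Lootsma ed., *Numerical Methods for Non-linear Optimization* (Academic Press, London, 1972) pp. 223–230.

[20] Vavasis, S.A., "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming* **57** (1992) 279–311.
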